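# The Price of Adaptivity in Tracking von Neumann Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-armed dueling bandits a Condorcet winner may fail to exist, but there is always a *von Neumann winner*: a distribution over arms that no arm beats. Suk and Agarwal (2024) recast Condorcet regret as a weighted Borda regret with a hidden weight, and leave open the tracking of changing von Neumann winners. We study their regret with the von Neumann winner as the hidden weight. If the number $S$ of phases of constant winner is known, the minimax dynamic regret over $T$ rounds is $\tilde\Theta(\sqrt{KST})$.

We show that this rate is unattainable without knowing $S$, even against an oblivious adversary. The best adaptive bound proportional to $\sqrt{ST}$ is $\tilde\Theta(K^{3/4}\sqrt{ST})$. More generally, for $1\le\alpha\le\beta$, one algorithm can guarantee regret $\alpha\sqrt{KT}$ under a fixed winner and $\beta\sqrt{KST}$ for all $S$ if and only if $\alpha\beta\ge\sqrt K$, up to logarithmic factors.

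## 1 Introduction

A dueling bandit learner chooses two of $K$ arms in each round and observes which one is preferred. When preferences change, it is judged against a changing winner. Ideally its regret depends only on how often the *winner* changes, whatever happens to the other preferences. Ideally it is also *adaptive*, meaning that it does not need this count in advance.

For Borda winners, Suk and Agarwal (2024) show that adaptivity costs only logarithmic factors. The same holds for Condorcet winners under strong stochastic transitivity and the stochastic triangle inequality, abbreviated SST∩STI (Suk and Agarwal, 2023). Assuming only that a Condorcet winner exists, Buening and Saha (2023) obtain $\tilde O(K\sqrt{ST})$ adaptively.

Suk and Agarwal (2024) ask whether this last rate can be improved. They also point to von Neumann winners (Dudík et al., 2015) as the next case to understand. That case fits their weighted Borda framework, but their Condorcet analysis needs one arm to be best against every opponent (the general identifiability condition, GIC). Pairwise elimination is also unavailable, since an arm in the support of a mixed winner may lose heavily to another arm.

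**Question #1.** *Can changing von Neumann winners be tracked adaptively at the rate $\sqrt{KST}$ available when $S$ is known?*

The answer is no (Theorem 1). We construct preference sequences that admit both a fixed winner and a frequently changing one. A learner that protects itself against the second pays too much against the first. This contrasts with adversarial multi-armed bandits, where Zhang (2026) shows that adapting to the number of switches against an oblivious adversary costs only logarithmic factors.

**Question #2.** *Can any adaptive algorithm achieve regret proportional to $\sqrt{ST}$ for arbitrary preferences, and with what dependence on $K$?*

We give an algorithm whose dependence is $K^{3/4}$, matching the lower bound (Theorem 2). It also attains the optimal trade-off between its fixed-winner guarantee and its guarantee for all $S$. Further related work is discussed in Appendix E.

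### 1.1 Tabular Summary of Contributions

| Source | Assumption | Regret, up to logarithms | Adaptive? |
|---|---|---|---|
| Suk and Agarwal (2023) | SST∩STI | $\sqrt{KST}$ | Yes |
| Suk and Agarwal (2024) | GIC | $K^{2/3}S^{1/3}T^{2/3}$ | Yes |
| Buening and Saha (2023) | Condorcet winner | $K\sqrt{ST}$ | Yes |
| Saha and Gupta (2022) | None | $\sqrt{KST}$ | No |
| Saha and Gupta (2022) | None | $S\sqrt{KT}$ | Yes |
| **Theorem 2, tight by Theorem 1** | **None** | $K^{3/4}\sqrt{ST}$ | **Yes** |

The first two bounds also hold with refined counts smaller than $S$.

## 2 Setup – Non-stationary Dueling Bandits

Let $K,T\ge2$. Preference matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$, with $P_t(i,j)+P_t(j,i)=1$, are fixed before play. In round $t$ the learner picks $(i_t,j_t)$ and observes $O_t\sim\mathrm{Ber}(P_t(i_t,j_t))$. Write $\delta_t=P_t-\frac12$, and extend $\delta_t$ bilinearly to the simplex $\Delta^K$.

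**Von Neumann criterion.** A distribution $w_t\in\Delta^K$ is a *von Neumann winner* if $\delta_t(w_t,a)\ge0$ for every arm $a$. One exists by the minimax theorem. An *environment* is a sequence of matrices together with a winner $w_t$ for each. Our results are unchanged if winners are required to be unique (Remark 6).

The weighted Borda score of arm $a$ under weight $w$ is $\delta_t(a,w)$. At $w=w_t$ the largest score is $0$, so the gap of $a$ is
$$g_t(a)=\delta_t(w_t,a)\in[0,\tfrac12].$$
We extend $g_t$ linearly to distributions. The weighted Borda dynamic regret is then
$$\mathrm{Reg}=\sum_{t=1}^T\frac{g_t(i_t)+g_t(j_t)}2 .$$
When every $w_t$ is a point mass, this is the Condorcet dynamic regret.

### 2.1 Non-Stationarity Measure

A *switch* is a round $t\geq 2$ with $w_t\ne w_{t-1}$. The switches divide $[T]$ into $S$ *phases*. Matrices may change in every round of a phase. For a given algorithm, $\mathsf R(S)$ denotes the supremum of $\mathbb E[\mathrm{Reg}]$ over environments with at most $S$ phases.

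Given $S$, the algorithm DEX3.S of Saha and Gupta (2022) has regret $\tilde O(\sqrt{KST})$ against every arm sequence with at most $S$ constant pieces. Drawing one arm from each phase's winner gives $\mathsf R(S)=\tilde O(\sqrt{KST})$. Their Condorcet lower bound matches this.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $L=\lceil\log_2(KT)\rceil$.

## 3 Dynamic Regret Lower Bounds

**Theorem 1.** *Let $T\ge K^5$ and $\alpha,\beta\ge1$. Suppose an algorithm satisfies*
$$\mathsf R(1)\le\alpha\sqrt{KT}\qquad\text{and}\qquad \mathsf R(S)\le\beta\sqrt{KST}\quad\text{for all }S\le K .$$
*Then $\alpha\beta\gtrsim\sqrt K/\log^3K$.*

The construction is in Section 5, and the proof is completed in Appendix A. Two cases stand out.

- **A uniform guarantee.** Take $\alpha=\beta$ and $T=K^5$. No algorithm has regret $\tilde O(K^{3/4-\epsilon}\sqrt{ST})$ for all $S$, for any $\epsilon>0$.
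- **Optimality under a fixed winner.** If $\mathsf R(1)=\tilde O(\sqrt{KT})$, the exponent of $K$ in $K\sqrt{ST}$ cannot be lowered. This covers every algorithm with near-optimal static regret against arbitrary preference sequences, including sparring algorithms.

## 4 Dynamic Regret Upper Bounds

**Theorem 2.** *For $\alpha\in[1,K^{1/4}]$, the algorithm of Section 6, given only $K$, $T$ and $\alpha$, satisfies in every environment*
$$\mathbb E[\mathrm{Reg}]\lesssim L^9\Big(\alpha\sqrt{KST}+\frac K\alpha\sqrt{(S-1)T}\Big).$$

The proof is in Appendices B–D. Since $\alpha\le\sqrt K/\alpha$, the theorem attains $\beta=\sqrt K/\alpha$ up to logarithms. This is the boundary given by Theorem 1.

**Corollary 3.** *With $\alpha=K^{1/4}$, the regret is $\tilde O(K^{3/4}\sqrt{ST})$ for all $S$. With $\alpha=1$, it is $\tilde O(\sqrt{KT})$ for $S=1$ and $\tilde O(K\sqrt{ST})$ for all $S$.*

The first bound applies in particular to Condorcet environments outside GIC, where it improves on $K\sqrt{ST}$. We do not claim it is tight for that subclass.

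## 5 One Preference Sequence with Two Hidden Weights

We want about $K$ successive attacks, each harming one candidate arm. Giving each candidate its own hidden attacker would fail, because the learner could choose one candidate and watch only its attacker. Instead, an attack will need $\log K$ hidden *keys*, which spell out the name of its target. Checking even one candidate then requires searching a large group of arms.

**Arms.** Let $K$ exceed a large universal constant. Let $r$ be the largest even integer with $n=2^r\le K/4$, so that $n>K/16$. There are three kinds of arms:

- candidates $\mathcal A=\{a_x:x\in\{\pm1\}^r\}$;
- attackers $\mathcal C=\{c_x:x\in\{\pm1\}^r\}$;
- keys $\mathcal B$, which are all remaining arms.

Divide the keys into groups $\mathcal B_{i,\sigma}$, for $i\in[r]$ and $\sigma=\pm1$, each of size at least $M=\lfloor K/(4r)\rfloor$.

**Registers.** Let $S\le n/(4r^2)$, and divide time into $S$ blocks of length at least $m=\lfloor T/S\rfloor$. Fix disjoint sets $\mathcal A_{s,i}\subset\mathcal A$ of size $r$, for $s\in[S]$ and $i\in[r]$. We call them *registers*. Put
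$$\phi_{s,i}(a)=n\,\mathbf 1\{a\in\mathcal A_{s,i}\}-1 .$$

**Preferences.** Independently for each block $s$, draw a uniform *target* $x_s\in\{\pm1\}^r$. Then draw one key uniformly and independently from each group $\mathcal B_{i,x_s(i)}$. These $r$ keys form the set $\mathcal B_s^*$.

Let $0<\theta\le1/(3K)$. Throughout block $s$, for $a\in\mathcal A$ and $b\in\mathcal B_{i,\sigma}$, set
$$\delta(a,b)=\theta\big(2+\sigma\phi_{s,i}(a)-3\cdot\mathbf 1\{b\in\mathcal B_s^*\}\big),\tag{1}$$
$$\delta(a,c_x)=\theta\Big(\sum_{i=1}^r\big(1-x(i)\phi_{s,i}(a)\big)-\frac n2\mathbf 1\{a=a_x\}\Big).\tag{2}$$
Extend by skew-symmetry, with zero entries within $\mathcal A$ and within $\mathcal B\cup\mathcal C$. All entries have absolute value at most $3n\theta\le\frac14$. The matrix depends on the random choices only through the last term of (1).

Let $\mathcal G$ be the event that every register contains an arm that is never a target.

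**Lemma 4.**

1. *The uniform distribution $u_s$ on $\mathcal B_s^*\cup\{c_{x_s}\}$ is a winner in block $s$. Under it, $a_{x_s}$ has gap $n\theta/(2(r+1))$.*
2. *On $\mathcal G$, a single distribution $w^\circ$ is a winner in every block. Under it, each arm of*
$$\mathcal D(x_s)=\bigcup_i\mathcal B_{i,-x_s(i)}\ \cup\ (\mathcal C\setminus\{c_{x_s}\})$$
*has gap at least $\theta$ in block $s$.*

*Proof.* For part 1, sum (1) over $b\in\mathcal B_s^*$ and add (2) at $x=x_s$. Everything cancels except $-\frac{n\theta}2\mathbf 1\{a=a_{x_s}\}$. Also, $u_s$ ties with every arm in $\mathcal B\cup\mathcal C$.

For part 2, put mass $(1+x_s(i))/n$ on one never-targeted arm of each register $\mathcal A_{s,i}$. This uses total mass less than one. At least $n/2+1$ candidates are neither targets nor in registers. Spread the remaining mass uniformly over all of them, or all but one, so that the support of $w^\circ$ has odd size.

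Then $w^\circ\le2/n$ everywhere, $w^\circ$ vanishes on targets, and the mean of $\phi_{s,i}$ under $w^\circ$ is $x_s(i)$. In block $s$, candidates have gap $0$. By (1), keys in $\mathcal B_{i,x_s(i)}$ have gap $0$ or $3\theta$, and keys in $\mathcal B_{i,-x_s(i)}$ have gap $\theta$. By (2), with $d_H$ denoting Hamming distance, $c_x$ has gap
$$\theta\big(2d_H(x,x_s)-\tfrac n2w^\circ(a_x)\big).$$
This is $0$ if $x=x_s$ and at least $\theta$ otherwise. ∎

Thus $w^\circ$ stores the whole sequence of targets in its weights, and block $s$ reads only the $s$-th entry. Earlier blocks reveal nothing about the next target.

## 6 Algorithmic Design

Set $Q=121KL$ and $\gamma_0=1/(400L^3\sqrt K)$.

### 6.1 Base Algorithm – An Audited Pool

An *instance* has four parameters:

- a maximum length $N$, which is a power of two;
- a rate $\mu\in(0,\frac12]$;
- an audit factor $\gamma$;
- weights $v\in[1,\infty)^K$ with $\sum_jv(j)\le2K$.

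It keeps a vector $Y\in\mathbb R^K$, initially zero. Its *pool* $p=p(Y)$ is the minimizer in
$$\Phi(Y)=\min_{q\in\Delta^K}\Big\{\langle q,Y\rangle-\sum_jv(j)\log q(j)\Big\}.$$
If $\mu N\le K$, the instance is *passive*: it keeps its initial pool and does nothing else. Otherwise it is *active* and operates as follows.

**Tests.** A test has a challenger $b$ and a stake $\lambda\in[0,1]$. It draws $j\sim p$, duels $(b,j)$, and adds $\lambda o/p(j)$ to $Y(j)$, where $o=O_t-\frac12$. Section 6.2 schedules two kinds of tests, called self-tests and audits.

**Epochs.** Let $\ell$ be the smallest power of two with $\ell\ge N/K$. An epoch begins by saving $Y^\circ=Y$ and $p^\circ=p$. It ends after the first round in which one of these holds:

1. it has lasted $\ell$ rounds;
2. a bettor scores, as defined below;
3. the updated pool has $p(j)/p^\circ(j)\notin[\frac12,2]$ for some $j$.

An ending at which condition 2 or 3 holds is an *alarm*. At the end of *every* epoch, set $Y\leftarrow(Y+Y^\circ)/2$ and stop all children. After $Q$ epochs the instance *quits*.

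**Replays.** The *windows* of an epoch are the dyadic subintervals of the $\ell$ rounds starting at its first round. On reaching the start of a window $J$, the epoch opens a *replay* on $J$ with probability $\sqrt{|J|/\ell}$, using a fresh coin. In particular, it always opens a replay of length $\ell$.

The replay runs a child instance with length $|J|$, audit factor $\gamma_0$, and
$$\text{rate }\ \mu'=\gamma^2\mu,\qquad\text{weights }\ v'(b)=1+Kn_b/Q .$$
Here $n_b$ is the number of times the parent's bettor $b$ has scored. At most one bettor scores per epoch, so $\sum_bv'(b)\le2K$, and $v'$ is constant during an epoch.

A child that quits is replaced in the next round by a fresh one with the same parameters. Once $L$ children have quit, the replay is *exhausted* and starts no more. The replay stops at the end of $J$. Stopping an instance also stops its descendants.

**Bettors.** For its whole life, the instance keeps one bettor per arm $b$. The bettor has an account $m_{b,h}$, initially empty, for each $h\in\mathcal H=\{1,2,4,\dots,2^L\}$. Its wealth is $W_b=1+\sum_hm_{b,h}$. Every account receives a deposit $\epsilon_0=1/((L+1)T)$ at the start of each round. Define
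$$z_t(b)=\mu'\sum_{\text{live children }c}p^c_t(b),\qquad\eta_h=\sqrt{\frac{\mu'}{Kh}},$$
where $p_t^c$ is the pool of child $c$.

Let $\lambda_{b,h}=\eta_hv'(b)/z_t(b)$ if this is at most one, and let $\lambda_{b,h}=0$ otherwise, including when $z_t(b)=0$. The bettor's stake is $\lambda_b=\sum_hm_{b,h}\lambda_{b,h}/W_b$.

After an audit with challenger $b$, multiply each $m_{b,h}$ by $1+\lambda_{b,h}o$. This multiplies $W_b$ by $1+\lambda_bo$. If now $W_b\ge3$, the bettor *scores* and its accounts are emptied.

### 6.2 Non-Stationary Meta-Algorithm

The algorithm runs in *episodes*. An episode runs replays on consecutive intervals of lengths $1,2,4,\dots$. Their instances, called *roots*, have rate $\frac12$, audit factor $\alpha\gamma_0$, and weights $v\equiv1$. When a root replay is exhausted, a new episode begins in the next round.

In each round, after opening replays and making deposits, the algorithm draws exactly one of these actions:

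1. **Self-test.** For each live active instance, with probability $\mu$, test it with a challenger drawn from its own pool and stake $\lambda_0=\sqrt{K/(\mu N)}$.
2. **Audit.** For each live child, with probability equal to its rate, draw $b$ from its pool. Test its parent with challenger $b$ and the parent's stake $\lambda_b$.
3. **Otherwise,** duel two independent draws from the root's pool, without a test.

Every instance has $N\le T$ and at most $L$ live children, one per window length. Also $L\gamma^2\le\frac14$. Hence the tree of live instances is finite, its non-root rates sum to at most $\frac16$, and the probabilities in items 1 and 2 sum to at most $\frac56$.

## 7 Challenges of the Regret Analysis

This section is an informal guide to the proof, and it omits logarithms.

**Alarms need not signal a switch.** Section 5 shows that a fixed winner can coexist with about $K$ apparent changes. The log-barrier potential gives a matching limit on alarms (Lemma 8). Each alarm raises it by a constant, while a fixed winner keeps its expectation at order $K$.

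**One phase can contain many alarms.** Charging for every alarm separately would lose a power of $K$. A bettor that scores receives a larger weight in later replays, so its next score costs less regret. These costs form a harmonic sum (Lemma 10).

**Replays incur regret too.** Their own winner may change, so they are audited recursively. The root loses about $K\sqrt{ST}/\alpha$, and its descendants together lose about $\alpha\sqrt{KST}$. The terms balance at $\alpha=K^{1/4}$.

## 8 Conclusion and Future Questions

For von Neumann winners, not knowing the number of switches costs a factor $\tilde\Theta(K^{1/4})$. The essentially free adaptivity known for the Borda criterion therefore does not extend to this hidden weight.

Our upper bound counts every change in the winner, however small. It would be useful to replace $S$ by $1+\sum_t\|w_t-w_{t-1}\|_1$. The lower bound carries over to that measure, but our upper-bound proof does not. We have not optimized the logarithmic factors or the condition $T\ge K^5$.

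## Appendix A. Proof of the Lower Bound

We use the construction and notation of Section 5.

**Proposition 5.** *If $\sqrt{KS/T}\le\theta\le1/(3K)$, every algorithm satisfies*
$$\mathsf R(1)\gtrsim\frac{SK}{r\theta}\qquad\text{or}\qquad\mathsf R(S)\ge\frac{\theta T}{128(r+1)} .$$

*Proof.* Put $q=\lfloor M/(400\theta^2)\rfloor$. The bounds on $\theta$ give $M/(800\theta^2)\le q\le m/2$.

Fix a block $s$. Condition on the earlier blocks and the algorithm's random seed, which are independent of $(x_s,\mathcal B_s^*)$. Call a round *outside* if it uses an arm not in $\mathcal A$. Stop the block's transcript after $m$ rounds or $q$ outside rounds, whichever comes first. Let $\mathbb P_0$ be its law when $\mathcal B_s^*$ is replaced by the empty set. This law does not depend on $x_s$.

**All targets remain plausible.** Let $\Lambda_b$ be the likelihood ratio, relative to $\mathbb P_0$, when $\mathcal B_s^*=\{b\}$. Only duels between $b$ and $\mathcal A$ contribute to it. The likelihood ratio given $x_s=x$ is therefore
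$$\bar\Lambda_x=\prod_{i=1}^r\ \operatorname*{avg}_{b\in\mathcal B_{i,x(i)}}\Lambda_b .$$
Put $Z_{i,\sigma}=\operatorname{avg}_{b\in\mathcal B_{i,\sigma}}\log\Lambda_b$. By Jensen's inequality, $\log\bar\Lambda_x\ge-\sum_{i,\sigma}|Z_{i,\sigma}|$ for all $x$ simultaneously.

The Bernoulli parameters involved lie in $[\frac14,\frac34]$ and differ by $3\theta$. Each increment of $\log\Lambda_b$ thus has absolute value at most $12\theta$. Its conditional $\mathbb P_0$-mean lies in $[-48\theta^2,0]$.

Let $q_{i,\sigma}$ be the expected number of duels between $\mathcal B_{i,\sigma}$ and $\mathcal A$ under $\mathbb P_0$. These numbers sum to at most $q$. Separating drift and martingale parts gives
$$\mathbb E_0\sum_{i,\sigma}|Z_{i,\sigma}|\le\frac1M\sum_{i,\sigma}\big(48\theta^2q_{i,\sigma}+12\theta\sqrt{q_{i,\sigma}}\big)\le0.12+0.6\sqrt{\frac{2r}M}\le\frac13$$
for large $K$. By Markov's inequality and $e^{-2/3}>\frac12$,
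$$\mathbb P_0\Big(\min_x\bar\Lambda_x\ge\tfrac12\Big)\ge\tfrac12.\tag{3}$$

**Every transcript pays under one of the weights.** In the stopped transcript, let $X(x)$ count rounds using an arm of $\mathcal D(x)$, and let $X'(x)$ count rounds using $a_x$.

An outside round contributes to $X(x)$ for at least half of all $x$. Any other round contributes to $X'(x)$ for at least one $x$. The transcript has either $q$ outside rounds or at least $m/2$ other rounds. Hence
$$\operatorname*{avg}_x\Big[\frac{2X(x)}q+\frac{2nX'(x)}m\Big]\ge1 .$$
Write $X_s=X(x_s)$ and $X_s'=X'(x_s)$. Changing measure and using (3),
$$\mathbb E\Big[\frac{2X_s}q+\frac{2nX_s'}m\Big]=\mathbb E_0\operatorname*{avg}_x\bar\Lambda_x\Big[\frac{2X(x)}q+\frac{2nX'(x)}m\Big]\ge\frac14 .$$

**Summing over blocks.** It follows that $\mathbb E\sum_sX_s'\ge Sm/(16n)$ or $\mathbb E\sum_sX_s\ge Sq/16$. The law of play does not depend on which winners are designated.

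In the first case, designate the winners $u_s$. Lemma 4 and $Sm\ge T/2$ give
$$\mathsf R(S)\ge\frac12\cdot\frac{n\theta}{2(r+1)}\cdot\frac{Sm}{16n}\ge\frac{\theta T}{128(r+1)} .$$

In the second case, designate $w^\circ$ on $\mathcal G$. A given register consists entirely of targets with probability at most $(S/n)^r$. Therefore $\mathbb P(\mathcal G^c)\le n(4r^2)^{-r}\le\frac1{32}$. Since $X_s\le q$,
$$\mathsf R(1)\ge\frac\theta2\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_sX_s\Big]\ge\frac{\theta Sq}{64}\gtrsim\frac{SK}{r\theta}.\qquad∎$$

**Proof of Theorem 1.** As $\alpha\beta\ge1$, we may assume $K$ is large. Take
$$S=\lfloor n/(4r^2)\rfloor,\qquad\theta=256(r+1)\beta\sqrt{KS/T}.$$
If $\theta>1/(3K)$, then $\beta\gtrsim\sqrt T/K^2\ge\sqrt K$, which suffices.

Otherwise Proposition 5 applies. Its second alternative would give $\mathsf R(S)\ge2\beta\sqrt{KST}$, contrary to assumption. The first gives $\alpha\sqrt{KT}\gtrsim\sqrt{KST}/(r^2\beta)$. Thus $\alpha\beta\gtrsim\sqrt S/r^2\gtrsim\sqrt K/\log^3K$. ∎

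**Remark 6 (unique winners).** Each designated winner $w$ has support $y_1,\dots,y_d$ of odd size $d\geq3$, on which $\delta$ vanishes. Define a skew-symmetric matrix $E$ by $E(y_j,y_{j+1})=1/(w(y_j)w(y_{j+1}))$, with indices modulo $d$, and $E(y_j,a)=1$ for $a$ outside the support. Entries not determined by these rules are zero.

For small $\epsilon>0$, $w$ is a winner of $\delta+\epsilon E$ and strictly beats every arm outside its support. Any winner $w'$ is therefore supported on the $y_j$. The winner inequality at $y_j$ then reads
$$w'(y_{j-1})/w(y_{j-1})\ge w'(y_{j+1})/w(y_{j+1}).$$
As $d$ is odd, these inequalities force $w'=w$. Expected regret is continuous in $\epsilon$, so Theorem 1 also holds with the suprema restricted to environments with unique winners.

## Appendix B. Regret Analysis Preliminaries

For an instance with weights $v$, define
$$\operatorname{cov}_w(p)=\sum_j\frac{w(j)v(j)}{p(j)} .$$
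This is small when the pool covers the support of $w$ well.

**Lemma 7.** *Let $p=p(Y)$.*

1. *For $w\in\Delta^K$ and $\tilde w=(1-\frac1T)w+\frac1T\mathrm{Unif}[K]$, we have $\langle\tilde w,Y\rangle\ge\Phi(Y)+\frac12\operatorname{cov}_w(p)-2KL$.*
2. *For $x>-1$, we have $\Phi(Y+xe_j/p(j))\ge\Phi(Y)+\log(1+x)$.*
3. *We have $\Phi(\frac{Y+Y'}2)\ge\frac12(\Phi(Y)+\Phi(Y'))$. The difference is at least $\frac1{20}$ if $p(Y)$ and $p(Y')$ differ by a factor of at least two in some coordinate.*

*Proof.* Optimality says that $Y(j)-v(j)/p(j)$ does not depend on $j$. So for every $q\in\Delta^K$,
$$\langle q,Y\rangle=\Phi(Y)+\sum_jv(j)\Big(\frac{q(j)}{p(j)}-1+\log p(j)\Big).\tag{4}$$
For part 1, take $q=\tilde w$ and use $\frac1{KTp(j)}-1+\log p(j)\ge-\log(KT)$.

Let $\psi(y)=y-1-\log y\ge0$. By (4), the objective defining $\Phi(Y)$ equals $\Phi(Y)+\sum_jv(j)\psi(q(j)/p(j))$. In part 2, the increase is therefore at least
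$$\min_{y>0}\{v(j)\psi(y)+xy\}=v(j)\log(1+x/v(j))\ge\log(1+x),$$
by Bernoulli's inequality.

In part 3, write $p'=p(Y')$ and minimize each coordinate separately. The difference is at least
$$\sum_jv(j)\log\frac{p(j)+p'(j)}{2\sqrt{p(j)p'(j)}} .$$
All terms are nonnegative. A ratio of at least two contributes at least $\log\frac3{2\sqrt2}>\frac1{20}$. ∎

From now on, expectations about an instance or replay are conditional on the history at its start. We write $p_t$ for the pool used in round $t$. The *cost* of an instance is $\mu\sum_tg_t(p_t)$, summed over its life.

A non-root pool enters a round's expected regret through its self-tests, its audits of its parent, and its children's audits of it. Its total coefficient is at most $\mu+\mu/2+L\gamma^2\mu/2\le2\mu$. The root's coefficient is at most $1=2\mu$. Since gaps are nonnegative,
$$\mathbb E[\mathrm{Reg}]\le2\,\mathbb E[\text{total cost of all instances}].\tag{5}$$

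## Appendix C. Regret Upper Bound under a Fixed Winner

**Lemma 8.** *Let $\tau$ be a stopping time such that, from its start through round $\tau$, an instance is alive and the winner is $w$. Let $A_\tau$ count its alarms so far, and let $p_{\tau+1}$ be its pool after that round. Then*
$$\mathbb E\operatorname{cov}_w(p_{\tau+1})\le12KL,\qquad\mathbb EA_\tau\le60KL,\qquad\mathbb E\Big[\mu\sum_{t\le\tau}g_t(p_t)\Big]\le12L\sqrt{K\mu N}.$$

*Proof.* For a passive instance, the coverage is $\sum_jv(j)\le2K$ and the cost is at most $\mu N\le\sqrt{K\mu N}$. Suppose the instance is active, and put
$$\bar Y=\tfrac12(Y+Y^\circ),\qquad\Psi=\tfrac12\big(\Phi(Y)+\Phi(Y^\circ)\big).$$
We regard the end of an epoch as setting both $Y$ and $Y^\circ$ to $\bar Y$. This leaves $\bar Y$ unchanged.

A test with challenger $b$ and stake $\lambda$ changes $\langle\tilde w,Y\rangle$ in conditional expectation by
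$$\lambda\delta_t(b,\tilde w)\le-\tfrac12\lambda g_t(b)+\tfrac1{2T}.$$
Keep the negative term only for self-tests. Optional stopping gives
$$\mathbb E\langle\tilde w,\bar Y\rangle\le\frac14-\frac{\lambda_0}4\,\mathbb E\Big[\mu\sum_{t\le\tau}g_t(p_t)\Big].\tag{6}$$

Initially $\Psi\ge0$. By Lemma 7, each test increases $\Psi$ by at least $\frac12\log(1+\lambda o)$. There are three contributions to consider.

- **Self-tests.** Since $\delta_t(p_t,p_t)=0$, each has $\mathbb E\log(1+\lambda_0o)\ge-\lambda_0^2/4$. Together they contribute at least $-\mu N\lambda_0^2/8=-K/8$ in expectation.
- **Audits.** For challenger $b$, the term $\log(1+\lambda_bo)$ is the change in $\log W_b$. Deposits raise $\log W_b$ by at most one in total, each reset lowers it by more than one, and it is never negative. These terms therefore sum to at least $n_b-1$.
- **Ends of epochs.** They never decrease $\Psi$. They increase it by at least $\frac1{20}$ when condition 3 holds.

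Consequently $\mathbb E\Psi\ge\frac1{20}\mathbb EA_\tau-\frac58K$.

Applying part 1 of Lemma 7 to $Y$ and $Y^\circ$ gives $\langle\tilde w,\bar Y\rangle\ge\Psi+\frac14\operatorname{cov}_w(p_{\tau+1})-2KL$. Combining this with (6),
$$\frac14\mathbb E\operatorname{cov}_w(p_{\tau+1})+\frac1{20}\mathbb EA_\tau+\frac{\lambda_0}4\mathbb E\Big[\mu\sum_{t\le\tau}g_t(p_t)\Big]\le3KL .$$
Each term is nonnegative, and the three claims follow. ∎

**Corollary 9.** *Suppose a replay is opened in a phase with winner $w$. It is exhausted during that phase with probability at most $2^{-L}$. At each fixed round of the phase, the expectation of $\operatorname{cov}_w$ for its live instance, counted as zero if there is none, is at most $12KL^2$.*

*Proof.* At most $N/\ell\le K$ epochs of an instance end without an alarm. Quitting thus requires at least $Q-K\ge120KL$ alarms. By Lemma 8 and Markov's inequality, each successive instance quits within the phase with conditional probability at most $\frac12$.

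For the coverage at round $t$, apply Lemma 8 to each of the at most $L$ instances. Stop at round $t-1$ or at the end of its life, whichever comes first. ∎

## Appendix D. Dynamic Regret Analysis

Fix an active instance. Let $s$ count the switches during its life, excluding its first round. Put $\bar s=\mathbb Es$ and $\kappa=\sqrt{K/\mu'}$, so that $1/\eta_h=\kappa\sqrt h$. We will use $\ell\le2N/K$, and hence $Q\ell\le242LN$.

### D.1 Bounding Regret by Audits

For $h\in\mathcal H$, define
$$V_t^h=\sum_bw_t(b)\min\Big\{1,\frac{\eta_hv'(b)}{z_t(b)}\Big\}.$$

**Lemma 10.** *There is a number $1\le D\lesssim L^3$ such that the following hold for all $h\in\mathcal H$.*

1. *Let $I$ be a random interval within a given phase and within the instance's life. Suppose the event $\{t\in I\}$ is determined before the action of round $t$ is drawn. Then*
$$\mathbb E\sum_{t\in I}g_t(p_t)\le D\kappa\sqrt h\;\mathbb P(I\ne\emptyset)+\mathbb E\sum_{t\in I}V_t^h .$$
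*This also holds conditionally on the history at any stopping time before the first action in $I$.*
2. *Suppose the instance opens a replay on $J$. The sum of $V_t^h$ over the rounds of $J$ in the same phase and epoch as its opening has conditional expectation at most $13L^2\kappa|J|/\sqrt h$.*

*Proof.* For part 1, let $\xi_t(b)=\log(1+\lambda_{b,h}o)/v'(b)$ if the instance is audited with challenger $b$ in round $t$. Otherwise let $\xi_t(b)=0$.

Cut $I$ after each round in which $b$ scores. On each piece $v'(b)$ is constant. The account $m_{b,h}$ starts the piece with at least $\epsilon_0$, and deposits only increase it. It never exceeds $6$, since $W_b\le4$ before every audit. Different pieces have different values of $n_b$. Thus, on every sample path,
$$\sum_{t\in I}\xi_t(b)\le\log(6/\epsilon_0)\sum_{k=0}^Q\frac1{1+Kk/Q}=:D\lesssim L^3 .$$

The instance is audited with challenger $b$ with probability $z_t(b)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the conditional mean of $\xi_t(b)$ is at least
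$$\eta_h\delta_t(b,p_t)-\eta_h\min\{1,\eta_hv'(b)/z_t(b)\}.$$
This remains true when $\lambda_{b,h}=0$, because the displayed quantity is then negative. Sum over $t\in I$, average over $b$ drawn from the phase's winner, and divide by $\eta_h$.

For part 2, if the replay has a live child $c$, then $V_t^h\le(\eta_h/\mu')\operatorname{cov}_{w_t}(p_t^c)$. Otherwise it is exhausted, and $V_t^h\le1$. By Corollary 9, each round contributes at most
$$12KL^2\eta_h/\mu'+2^{-L}\le13L^2\kappa/\sqrt h$$
in expectation. ∎

### D.2 Bounding the Cost of One Instance

**Lemma 11.** *The expected cost of an instance is*
$$\lesssim L\sqrt{K\mu N}+\frac{L^5}\gamma\sqrt{\mu N}\,\big(1+\sqrt{K\bar s}\big).$$

*Proof.* A passive instance costs at most $\sqrt{K\mu N}$. For an active one, Lemma 8 handles its first phase. Call a later round *fresh* if its epoch began in the current phase, and *stale* otherwise.

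**Fresh rounds.** In each phase these form an interval, which is nonempty for at most $s$ phases. Every fresh round lies in the replay of length $\ell$ opened at the start of its epoch. There are at most $Q$ such replays. By Lemma 10,
$$\mathbb E\sum_{t\text{ fresh}}g_t(p_t)\le D\kappa\sqrt h\,\bar s+\frac{13L^2\kappa Q\ell}{\sqrt h}.$$
Choose $h\in\mathcal H$ within a factor of two of $N/\max\{\bar s,1/K\}$, which lies in $[1,KT]$. Then
$$\mathbb E\sum_{t\text{ fresh}}g_t(p_t)\lesssim L^3\kappa\sqrt{N\max\{\bar s,1/K\}}.\tag{7}$$

**Heavy windows.** Throughout an epoch, $p^\circ/2\le p_t\le2p^\circ$. Gaps are nonnegative, so $g_t(p_t)$ and $g_t(p^\circ)$ are within a factor of two. For a window $J$ contained in one phase, put
$$G(J)=\sum_{t\in J}g_t(p^\circ),\qquad H(J)=4(D+13L^2)\kappa\sqrt{|J|}.$$
Call $J$ *heavy* if $G(J)>H(J)$. Heaviness is determined at the start of the epoch. Call $J$ *completed* if the epoch includes its last round.

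Suppose a replay is opened on a heavy window $J$. Apply Lemma 10 with $h=|J|$ and with $I$ the part of $J$ inside the epoch. The conditional expectation of $\sum_{t\in I}g_t(p_t)$ is at most $H(J)/4$. If $J$ is completed, this sum exceeds $H(J)/2$. So $J$ is completed with conditional probability at most $\frac12$.

Each heavy window of length $h$ that the epoch reaches is therefore left uncompleted with conditional probability at least $\frac12\sqrt{h/\ell}$. Windows of the same length are disjoint, and none is reached after an uncompleted one. Counting from the beginning of any round, the expected number of completed heavy windows of length $h$ is thus at most $2\sqrt{\ell/h}$. Summing over lengths, the windows starting in that round or later satisfy
$$\mathbb E\sum_{J\text{ heavy, completed}}H(J)\lesssim L^4\kappa\sqrt\ell,\tag{8}$$
conditionally on the past.

**Stale rounds.** These form at most $s$ disjoint intervals, each within one phase and one epoch. Partition each interval into at most $2L$ windows $J_0$.

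Single rounds are never heavy. Repeatedly bisecting heavy windows therefore partitions $J_0$ into non-heavy windows, each equal to $J_0$ or having a heavy parent. Hence
$$G(J_0)\le H(J_0)+2\sum_{J\subseteq J_0,\ J\text{ heavy}}H(J).$$
By Cauchy–Schwarz, the terms $H(J_0)$ sum to $\lesssim L^3\kappa\sqrt{LsN}$.

All the heavy windows here are completed, and they start no earlier than the first stale round of their epoch. At most $\min\{Q,s\}\le\sqrt{Qs}$ epochs have a stale round. Apply (8) from the first stale round of each, and use Jensen's inequality:
$$\mathbb E\sum_{t\text{ stale}}g_t(p_t)\lesssim L^3\kappa\sqrt{L\bar sN}+L^4\kappa\sqrt{Q\ell\bar s}\lesssim L^5\kappa\sqrt{N\bar s}.\tag{9}$$
Multiply (7) and (9) by $\mu$, and use $\mu\kappa=\sqrt{K\mu}/\gamma$. ∎

### D.3 Summing over Replays

Assign to every instance the quantity
$$F=\sqrt{K\mu N}\,\big(1+\sqrt{K\bar s}\big),$$
computed from its own parameters and its own conditional expectation $\bar s$. A non-root instance has $\gamma=\gamma_0$. By Lemma 11, its expected cost is $\lesssim L^8F$.

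**Lemma 12.** *The children $c$ of an instance satisfy*
$$\mathbb E\sum_cF_c\le\frac{\gamma}{2\gamma_0}\sqrt{K\mu N}\,\big(1+\sqrt{\bar s}\big).$$

*Proof.* An epoch opens at most $\sqrt{\ell/h}$ replays of length $h$ in expectation. Each starts at most $L$ children, and there are at most $L$ lengths and $Q$ epochs. Therefore
$$\mathbb E\sum_c\sqrt{N_c}\le QL^2\sqrt\ell,\qquad\mathbb E\sum_cN_c\le QL^2\ell .$$
At most $L$ children are alive at any switch, so $\mathbb E\sum_c\bar s_c=\mathbb E\sum_cs_c\le L\bar s$. By Cauchy–Schwarz,
$$\mathbb E\sum_cF_c\le\gamma\sqrt{K\mu}\Big(QL^2\sqrt\ell+\sqrt{KQL^3\ell\bar s}\Big)\le200L^3\gamma\sqrt K\cdot\sqrt{K\mu N}\,\big(1+\sqrt{\bar s}\big).$$
The definition of $\gamma_0$ gives the claim. ∎

For a non-root instance, this bound is at most $F/2$. Below the root, the expected sum of $F$ thus at least halves from one generation to the next. The root has $\gamma=\alpha\gamma_0$, so its descendants have total expected cost $\lesssim L^8\alpha\sqrt{KN}(1+\sqrt{\bar s})$.

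Add the root's own cost from Lemma 11, and use $1\le\alpha\le K^{1/4}$. The expected cost of a root together with its descendants is
$$\lesssim L^8\Big(\alpha\sqrt{KN}+\frac K\alpha\sqrt{N\bar s}\Big).\tag{10}$$

### D.4 Summing over Episodes: Proof of Theorem 2

Every episode but the last ends with an exhausted root replay. At most $S-1$ root replays see a switch after their first round. There are at most $T$ root replays, and each is exhausted without a switch with conditional probability at most $2^{-L}$. The expected number of episodes is therefore at most $S+T2^{-L}\le S+1$.

In an episode lasting $T_e$ rounds, the scheduled lengths of root replays are distinct powers of two, each at most $T_e$. Each replay starts at most $L$ roots, and roots have disjoint lives. Hence
$$\sum_{\text{roots}}N\le2LT,\qquad\mathbb E\sum_{\text{roots}}\sqrt N\le4L\,\mathbb E\sum_e\sqrt{T_e}\le4L\sqrt{(S+1)T},\qquad\mathbb E\sum_{\text{roots}}\bar s\le S-1 .$$
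By Cauchy–Schwarz, $\mathbb E\sum_{\text{roots}}\sqrt{N\bar s}\le\sqrt{2LT(S-1)}$. Summing (10) over roots and applying (5) gives
$$\mathbb E[\mathrm{Reg}]\lesssim L^9\Big(\alpha\sqrt{KST}+\frac K\alpha\sqrt{(S-1)T}\Big).\qquad∎$$

## Appendix E. Additional Related Work

**Von Neumann winners.** Dudík et al. (2015) introduced this criterion to dueling bandits, and Balsubramani et al. (2016) gave instance-dependent bounds for stationary preferences. Zhang et al. (2022) study time-varying zero-sum games with gradient feedback, including bounds in terms of the movement of the equilibrium.

**The cost of adaptivity.** The closest earlier lower bound is due to Marinov and Zimmert (2021). They prove a product trade-off between static and switching regret, and Proposition 5 follows their principle that searching for a changing comparator is costly against a fixed one. Their switching bound, like that of Qian and Wei (2026), uses an adversary that reacts to the learner. The keys and registers of Section 5 allow our preference sequence to be fixed in advance.

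**Replays.** Random re-exploration at many time scales comes from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Our heavy-window argument is a dyadic form of the bad-segment analysis of Suk and Kpotufe (2022), which Buening and Saha (2023) and Suk and Agarwal (2023, 2024) also use.

**Barriers and betting.** Log-barrier regularization for bandits appears in Foster et al. (2016) and Agarwal et al. (2017). The account update is the Prod rule of Cesa-Bianchi et al. (2007), and Jun et al. (2017) use betting to obtain guarantees on all intervals. Our bettors stake little until they have evidence, as do the interval subroutines of Zhang (2026).
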